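# Optimal Treatment Rules at Almost Every Budget

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the best mean outcome attainable by a treatment rule from a given class when one or more resources are limited. The class may consist of deterministic rules, in which case the problem is a nonconvex knapsack problem with unknown weights. For a randomized trial with a nondegenerate outcome, we construct a root-$n$ Wald interval that is asymptotically exact for every distribution at almost every budget. No margin, smoothness, convexity or uniqueness condition is needed. At these budgets the estimator is efficient whenever the value is pathwise differentiable. We also prove a distribution-free guarantee. With one resource, and outside a small set of budgets, the errors of the normal approximation are square-summable over geometric blocks of sample sizes, with a bound proportional to the complexity of the class. No root-$n$ procedure can lower the exponent two or replace "almost every budget" by "every budget". Finally, we find the exact asymptotic price of requiring a learned rule to respect its budget with high probability.

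# 1 Introduction

Suppose a treatment is in short supply and one wishes to know how much good it can do if it is allocated using baseline covariates. Luedtke and van der Laan (2015) studied this optimal resource-constrained (R-C) value when at most a proportion $\kappa$ of the population can be treated. The optimal stochastic rule thresholds the conditional treatment effect, or blip. They gave an efficient estimator of its value when the blip is regularly distributed near the threshold and is estimated quickly enough. They regarded such regularity as plausible because the threshold is an arbitrary point fixed by the budget. They left open the deterministic problem when the blip has an atom at the threshold, more general costs, and rules that are feasible with high probability.

Unrestricted rules are also studied by Bhattacharya and Dupas (2012), and with unknown costs by H. Sun et al. (2021) and Qiu et al. (2022). Feng et al. (2024) obtain Hadamard differentiability for smooth regression functions with regular level sets. For general stochastic programs with estimated constraints, the limit theory of Shapiro (1991) requires convexity, or smoothness and a constraint qualification.

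The rules used in practice are often deterministic trees or eligibility scores (Kitagawa and Tetenov, 2018). For such classes the optimal rule need not threshold the blip, Lagrangian duality fails, and the value can be discontinuous in the distribution. L. Sun (2021) showed that no learned rule is then uniformly both feasible and optimal. Without a constraint matters are simpler, because empirical welfare maximization over a Donsker class has regret $o_P(n^{-1/2})$ at every law (Luedtke and Chambaz, 2020; see also Hanneke and Moran, 2026). Sample splitting then gives valid inference at every law. We will see that a budget destroys this property.

We show that the arbitrariness of the budget can nonetheless replace the regularity conditions altogether. For each law, the budgets at which our interval fails asymptotically form a null set. A statement about each fixed law can hide arbitrarily poor finite-sample behavior, especially for a parameter that need not be differentiable (Hirano and Porter, 2012). Our main result, Theorem 4, therefore bounds the total error over all sample sizes, uniformly over laws.

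Several of our tools are borrowed. The variance-stabilized online average is due to Luedtke and van der Laan (2016). The idea that optimization problems behave well for almost every right-hand side goes back at least to Spingarn and Rockafellar (1979), who treated smooth problems. We use the differentiability theorem of Chabrillac and Crouzeix (1987), a version of the quantitative differentiation theorem of Dorronsoro (1985), and the Lindeberg and soft-maximum methods (Chatterjee, 2006; Chernozhukov et al., 2016).

Section 2 defines the parameter and the budgets at which our asymptotic results hold. Section 3 presents the estimator, and Section 4 gives the canonical gradient. Section 5 gives the inferential results and the lower bounds. Section 6 treats feasible rules, and Section 7 concludes. Proofs are in the appendix.

# 2 Optimal R-C value and tame budgets

We observe i.i.d. copies of $O=(W,A,Y,X)\sim P_0$. Here $W$ is a covariate, $A\in\{0,1\}$ is the treatment and $Y\in[0,1]$ is the outcome. The vector $X\in[0,1]^m$ records the use of $m\ge1$ resources, with $X=0$ when $A=0$. A cap on the proportion treated is the case $m=1$, $X=A$. Let $g_0(a|w)\triangleq Pr_0(A=a|W=w)$, $\tilde Y\triangleq(Y,X)$ and $\bar Q_0(a,w)\triangleq E[\tilde Y|A=a,W=w]$.

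Let $V$ be a function of $W$. A rule $d$ treats with probability $d(v)=d(1|v)=1-d(0|v)$, and is deterministic if $d(v)\in\{0,1\}$. For $\bar Q$ with values in $[0,1]^{1+m}$, define

$$\phi(d,\bar Q)(o)\triangleq\frac{d(a|v)}{g_0(a|w)}\big(\tilde y-\bar Q(a,w)\big)+\sum_{a'=0}^1d(a'|v)\bar Q(a',w).$$

The mean of this vector does not depend on $\bar Q$. We write it as $(\psi(d),c(d))$, the value and the cost of $d$.

Fix a class $\mathcal D$ containing the rule $0$ that treats nobody. The optimal R-C value at budget $\kappa$ is

$$\Psi(\kappa)\triangleq\sup\{\psi(d):d\in\mathcal D,\ c(d)\le\kappa\}.$$

Set $\Psi(\kappa)=\psi(0)$ if $\kappa$ has a negative coordinate. We write $|\cdot|$ for the maximum norm, $|\cdot|_1$ for the $\ell^1$ norm and $\|\cdot\|$ for the $L^2(P_0)$ norm. Suprema and selections are assumed measurable. The following conditions are in force throughout.

C1) $g_0$ is known, and $\delta\le g_0\le1-\delta$ for some $\delta>0$.

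C2) For a known integer $\nu\ge1$ and some $\zeta\in(0,2)$, either the uniform $L^2$ entropy or the $L^2(P_0)$ bracketing entropy of $\mathcal D$ is at most $\nu\epsilon^{-\zeta}$ at all radii $\epsilon\in(0,1]$.

For a VC class one may take $\zeta=1$ and $\nu$ proportional to the VC dimension.

Let $\mathcal D^*$ be the set of $d$ in the $L^2(P_0)$ closure of $\mathcal D$ with $c(d)\le\kappa$ and $\psi(d)=\Psi(\kappa)$. For an open $L^2(P_0)$ ball $B$, let $\Psi_B(\kappa)\triangleq\sup\{\psi(d):d\in\mathcal D\cap B,\ c(d)\le\kappa\}$, with $\sup\emptyset=-1$. We call $\kappa\in(0,1)^m$ *tame* if $\Psi$ is differentiable at $\kappa$ and, for every $B$ that meets $\mathcal D^*$,

$$\sup_{|u|\le t}\,[\Psi(\kappa+u)-\Psi_B(\kappa+u)]=o(t)\quad\text{as }t\downarrow0.$$

Thus each optimal rule can be adjusted slightly to suit a slightly different budget. At a tame budget we call $\lambda_0\triangleq\nabla\Psi(\kappa)$ the shadow price.

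**Theorem 1.** *For every $P_0$, Lebesgue almost every $\kappa\in(0,1)^m$ is tame. Moreover, $\kappa$ is tame whenever $\Psi$ is differentiable at $\kappa$ and $\mathcal D^*$ is a single point.*

It is convenient to keep track of unspent resources. A *plan* is a pair $e=(d,s)$ with $d\in\mathcal D$ and $s\in[0,\infty)^m$. When $d=0$ we allow any $s\in\mathbb R^m$. Put $\psi(e)\triangleq\psi(d)$ and $c(e)\triangleq c(d)+s$. Then $\Psi(\kappa)=\sup\{\psi(e):c(e)=\kappa\}$ for all $\kappa\in\mathbb R^m$. The regret of a plan at its own cost is

$$r(e)\triangleq\Psi(c(e))-\psi(e)\ge0.$$

# 3 Estimating the optimal R-C value

The estimator applies Lagrangian duality inside a window of budgets whose width is that of the sampling error. For $j\ge0$, let $n_j\triangleq4^j\nu$ and $h_j\triangleq2^{-j}=\sqrt{\nu/n_j}$. Stage $j$ proceeds as follows.

1. Let $(\psi_j(d),c_j(d))$ be the average of $\phi(d,0)$ over the first $n_j$ observations, and extend it to plans as above. From these observations also obtain any $[0,1]^{1+m}$-valued estimate $\bar Q_j$ of $\bar Q_0$.

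2. Let $\lambda_j$ minimize over $\mathbb R^m$ the convex, coercive function
$$J_j(\lambda)\triangleq\sup\{\psi_j(e)-\lambda^\top(c_j(e)-\kappa):|c_j(e)-\kappa|\le h_j\}.$$
Let $e_j=(d_j,s_j)$ attain the supremum in $J_j(\lambda_j)$ to within $h_j^2$.

3. Define the score $\Gamma_j\triangleq(1,-\lambda_j^\top)\,\phi(d_j,\bar Q_j)-\lambda_j^\top(s_j-\kappa)$.

4. Let $\sigma_j$ be the larger of $h_j$ and the empirical standard deviation of $\Gamma_j$ on observations $n_j+1,\dots,2n_j$.

The blocks $I_j\triangleq(2n_j,8n_j]$ partition the integers above $2\nu$. Let $j(i)$ index the block containing $i$, and put $n'=n-2\nu$. Define

$$\bar\sigma_n\triangleq\Big(\frac1{n'}\sum_{i=2\nu+1}^n\frac1{\sigma_{j(i)}}\Big)^{-1},\qquad\hat\Psi_n\triangleq\frac{\bar\sigma_n}{n'}\sum_{i=2\nu+1}^n\frac{\Gamma_{j(i)}(O_i)}{\sigma_{j(i)}}.$$

Our interval is $\hat\Psi_n\pm z_{1-\alpha/2}\bar\sigma_n/\sqrt{n'}$. Its behavior is governed by the studentized error and the stagewise remainder,

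$$T_n\triangleq\frac{\sqrt{n'}(\hat\Psi_n-\Psi(\kappa))}{\bar\sigma_n},\qquad R_j\triangleq\psi(e_j)-\lambda_j^\top(c(e_j)-\kappa)-\Psi(\kappa).$$

# 4 Canonical gradient of the optimal R-C value

Write $P_0f=\int f\,dP_0$, and define

$$D(d,\lambda)\triangleq(1,-\lambda^\top)\big[\phi(d,\bar Q_0)-P_0\phi(d,\bar Q_0)\big].$$

Consider paths $dP_t=(1+t\ell_W(W))(1+t\ell_Y(O))\,dP_0$, where $\ell_W,\ell_Y$ are bounded, $E\ell_W=0$ and $E[\ell_Y|A,W]=0$. Let $\ell=\ell_W+\ell_Y$, and let $\Psi_t$ be the optimal R-C value under $P_t$.

**Theorem 2.** *If $\kappa$ is tame, then*

$$\lim_{t\downarrow0}\frac{\Psi_t(\kappa)-\Psi(\kappa)}t=\max_{d\in\mathcal D^*}P_0[D(d,\lambda_0)\,\ell].$$

*The value is pathwise differentiable at $P_0$ if and only if $D(d,\lambda_0)$ is the same function $D_0$ for all $d\in\mathcal D^*$. In that case $D_0$ is the canonical gradient.*

Suppose $X=A$ and $\mathcal D$ contains the upper level sets of the blip. Under the differentiability conditions of Luedtke and van der Laan (2015), $\kappa$ is tame, $\lambda_0$ is their threshold $\tau_0$, and $D_0$ is their gradient.

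In general $\lambda_0\ne\tau_0$. Let $V$ have an atom of mass $1/2$ with blip $3/4$, and otherwise be uniform on $[0,1/2]$ with blip $v$. For $\kappa<1/2$ we have $\tau_0=3/4$. A deterministic rule cannot afford the atom, and its shadow price is $\lambda_0=1/2-\kappa$.

# 5 Results about the proposed estimator

## 5.1 Inference for $\Psi(\kappa)$

Studentization requires some noise in the outcome.

C3) For some $\underline\sigma>0$ and all $\lambda$, $E[\min_aVar(Y-\lambda^\top X|A=a,W)]\ge\underline\sigma^2$.

**Theorem 3** (Almost every budget). *Suppose C1) through C3). At every tame budget, $E|R_j/h_j|^2\to0$, $\sup_nE\bar\sigma_n<\infty$, and $T_n$ converges in distribution to $N(0,1)$. If also the value is pathwise differentiable and $\|\bar Q_j-\bar Q_0\|\to0$ in probability, then $\bar\sigma_n^2\to P_0D_0^2$ in probability and*

$$\hat\Psi_n-\Psi(\kappa)=\frac1n\sum_{i=1}^nD_0(O_i)+o_{P_0}(n^{-1/2}),$$

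*so that $\hat\Psi_n$ is efficient.*

Let $\mathcal N$ be standard normal, and let $W_1(T)$ be the supremum of $|Ef(T)-Ef(\mathcal N)|$ over 1-Lipschitz $f$. Define the worst error in block $j$ by

$$\mathrm{err}_j(\kappa)\triangleq\max_{n\in I_j}W_1(T_n).$$

Throughout that block, the coverage of our interval is within $2\sqrt{\mathrm{err}_j(\kappa)}$ of $1-\alpha$.

**Theorem 4** (Distribution-free bound over all sample sizes). *Suppose C1) through C3), and let $\eta\in(0,1)$. For every $P_0$ there is a set of budgets in $[0,1]^m$, of measure at least $1-\eta$, on which*

$$\sum_{j\ge0}E\Big|\frac{R_j}{h_j}\Big|^{m+1}\le\frac{C_1}{\eta^{m+2}},\qquad\sum_{j\ge0}\mathrm{err}_j(\kappa)^{m+1}\le C_2\,\nu^{(m+1)/2},\qquad\sup_nE\bar\sigma_n\le C_2.$$

*Here $C_1$ depends only on $(m,\delta,\zeta)$, and $C_2$ only on $(m,\delta,\zeta,\underline\sigma,\eta)$.*

With one resource the middle bound reads $\sum_j\mathrm{err}_j(\kappa)^2\le C_2\nu$. At most $C_2\nu/\epsilon^2$ blocks can therefore contain a sample size with error above $\epsilon$. The law determines which blocks are bad, but it cannot increase their number beyond this bound.

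## 5.2 Limits on any procedure

The lower bounds already hold for $X=A$, $V=W$, and the class consisting of $0$ and the thresholds $I(w\le t)$. Let $\mathcal M_0$ consist of the following laws, indexed by $\theta\in(0,1/2)$ and a measurable $b:[0,1/2]\to[1/4,3/4]$.

- $W$ has mass $\theta$ at $-1$, Lebesgue density 1 on $[0,1/2]$, and mass $1/2-\theta$ at $1$.
- $g_0=1/2$, and $Y$ is binary with conditional mean $1/8+A\,b(W)$, where $b(\pm1)=0$.

A *root-$n$ procedure* is any sequence of estimators $\hat\Psi_n$ and standard errors $\hat\sigma_n/\sqrt n$ such that, with $T_n$ its studentized error,

$$E\hat\sigma_n+E\hat\sigma_n^{-2}+ET_n^2\le A_0\tag{1}$$

for some constant $A_0$, all $n>2\nu$, all budgets and all laws in $\mathcal M_0$. Our procedure is one.

**Theorem 5.** *For every root-$n$ procedure, the following hold.*

*i) For every $\kappa\in(0,1)$, there is a law in $\mathcal M_0$ under which $T_n$ does not converge in distribution to $N(0,1)$.*

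*ii) For every $q\in(0,2)$ and $M<\infty$, there is a law in $\mathcal M_0$ under which $\sum_j\mathrm{err}_j(\kappa)^q>M$ on a set of budgets of measure at least $1/128$.*

Thus the null set in Theorem 3 is unavoidable, and for one resource the exponent in Theorem 4 is the best possible.

## 5.3 Discussion of conditions

**Condition C1).** This holds by design in a randomized trial. The regression estimate $\bar Q_j$ may be inconsistent without affecting validity.

**Condition C2).** This allows linear eligibility scores, trees of bounded depth, and mixtures of such rules. With $\nu=K$ it allows all deterministic rules on $K$ strata, which is the 0–1 knapsack problem. Its bracketing form allows all rules on strata $1,2,\dots$ when $Pr_0(V>k)=O(k^{-\gamma})$ for some $\gamma>1$. It plays the role of the usual Donsker condition, except that we must know the class in order to optimize over it.

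**Condition C3).** If $X$ is a function of $(A,W)$, this only requires that, with positive probability, the outcome be noisy in both arms. It places no restriction on ties or on the distribution of the blip.

# 6 Rules that respect the budget

Let $m=1$ and $X=A$, and let $\mathcal D$ be a VC class of deterministic rules. Call an estimated rule $\hat d_n\in\mathcal D$ *$\alpha$-feasible* if $Pr(c(\hat d_n)\le\kappa)\ge1-\alpha$ for every $n$ and every law satisfying C1). Define

$$\mathrm{Reg}_n\triangleq\Psi(\kappa)-\psi(\hat d_n),\qquad\Pi_\alpha\triangleq\lambda_0\sqrt{\kappa(1-\kappa)}\,(z_{1-\alpha}+\mathcal N).$$

**Theorem 6.** *Let $0<\epsilon<\alpha<1/2$.*

*i) For each $\kappa$ there is an $\alpha$-feasible rule such that, at every law for which $\kappa$ is tame and $\lambda_0>0$,*

$$\limsup_nPr_0(\sqrt n\,\mathrm{Reg}_n>t)\le Pr(\Pi_{\alpha-\epsilon}>t)+\epsilon\quad\text{for all }t>0.$$

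*ii) At any such law with a unique optimal rule, every $\alpha$-feasible rule satisfies*

$$\liminf_nPr_0(\sqrt n\,\mathrm{Reg}_n>t)\ge Pr(\Pi_\alpha>t)\quad\text{for all }t>0.$$

The bounds meet as $\epsilon\downarrow0$. Tong et al. (2018) use binomial calibration to threshold a fixed score. Our construction calibrates one pilot rule in a similar way and then searches the whole class, with a penalty for distance from the pilot.

# 7 Discussion and future work

We have shown that, at almost every budget, a nonconvex allocation problem has a shadow price that suffices for root-$n$ inference. For one resource we have also found the sharp exponent governing how often the normal approximation can fail.

Several questions remain. For $m\ge2$ we do not know whether the exponent $m+1$ can be lowered. We have not shown that the dependence on $\nu$ or $\eta$ is optimal, and we have not treated an unknown treatment mechanism. Step 2 requires constrained empirical welfare maximization, which can be computationally hard. Finally, a given budget may be exceptional for the law at hand. Theorem 5 shows that every root-$n$ procedure shares this limitation.

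# References

D Bhattacharya and P Dupas. Inferring welfare maximizing treatment assignment under budget constraints. *J. Econometrics*, 167, 2012.

Y Chabrillac and J-P Crouzeix. Continuity and differentiability properties of monotone real functions of several real variables. *Math. Program. Study*, 30, 1987.

S Chatterjee. A generalization of the Lindeberg principle. *Ann. Probab.*, 34, 2006.

V Chernozhukov, D Chetverikov, and K Kato. Empirical and multiplier bootstraps for suprema of empirical processes of increasing complexity, and related Gaussian couplings. *Stochastic Process. Appl.*, 126, 2016.

J R Dorronsoro. A characterization of potential spaces. *Proc. Amer. Math. Soc.*, 95, 1985.

K Feng, H Hong, and D Nekipelov. Statistical inference of optimal allocations I: regularities and their implications. arXiv:2403.18248, 2024.

L Goldstein. Bounds on the constant in the mean central limit theorem. *Ann. Probab.*, 38, 2010.

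S Hanneke and S Moran. A theory of universal agnostic learning. arXiv:2601.20961, 2026.

K Hirano and J R Porter. Impossibility results for nondifferentiable functionals. *Econometrica*, 80, 2012.

T Kitagawa and A Tetenov. Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, 86, 2018.

A Luedtke and A Chambaz. Performance guarantees for policy learning. *Ann. Inst. H. Poincaré Probab. Statist.*, 56, 2020.

A R Luedtke and M J van der Laan. Optimal dynamic treatments in resource-limited settings. U.C. Berkeley Division of Biostatistics Working Paper 333, 2015.

A R Luedtke and M J van der Laan. Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.*, 44, 2016.

H Qiu, M Carone, and A Luedtke. Individualized treatment rules under stochastic treatment cost constraints. *J. Causal Inference*, 10, 2022.

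A Shapiro. Asymptotic analysis of stochastic programs. *Ann. Oper. Res.*, 30, 1991.

J E Spingarn and R T Rockafellar. The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.*, 4, 1979.

H Sun, E Munro, G Kalashnov, S Du, and S Wager. Treatment allocation under uncertain costs. arXiv:2103.11066, 2021.

L Sun. Empirical welfare maximization with constraints. arXiv:2103.15298, 2021.

X Tong, Y Feng, and J J Li. Neyman-Pearson classification algorithms and NP receiver operating characteristics. *Sci. Adv.*, 4, 2018.

A W van der Vaart and J A Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

A W van der Vaart and J A Wellner. A local maximal inequality under uniform entropy. *Electron. J. Stat.*, 5, 2011.

# Appendix: Proofs

Throughout, $p=m+1$ and $\mathbf 1=(1,\dots,1)$. Unless stated otherwise, constants $C$ depend only on $(m,\delta,\zeta)$.

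## Proofs for Section 2

For $L\ge1$ and $j\in\mathbb Z$, define

$$G_L\triangleq\{\kappa\in[0,1]^m:|\Psi(\kappa+u)-\Psi(\kappa)|\le L|u|\text{ for all }u\},$$

$$\beta_j(\kappa)\triangleq\min_{|\mu|_1\le L}\ \sup_{|u|\le2^{-j}}2^j|\Psi(\kappa+u)-\Psi(\kappa)-\mu^\top u|.$$

Let $\mu_j=\mu_j(\kappa)$ be a minimizer.

**Lemma A.1.** *Let $\Psi:\mathbb R^m\to[0,1]$ be nondecreasing in each coordinate. Then $[0,1]^m\setminus G_L$ has measure at most $C/L$, $\Psi$ is differentiable almost everywhere in $[0,1]^m$, and $\int_{G_L}\sum_{j\in\mathbb Z}\beta_j^p\,d\kappa\le CL^p$.*

*Proof.* If $\kappa\notin G_L$, then $\Psi(\kappa+t\mathbf 1)-\Psi(\kappa-t\mathbf 1)>Lt$ for some $t>0$. On each line parallel to $\mathbf 1$, the total increase of $\Psi$ is at most 1. The Vitali covering lemma on each line and Fubini's theorem give the first claim.

Assume $G_L\ne\emptyset$, and put

$$F_+(x)=1\wedge\inf_{\kappa\in G_L}[\Psi(\kappa)+L|x-\kappa|],\qquad F_-(x)=0\vee\sup_{\kappa\in G_L}[\Psi(\kappa)-L|x-\kappa|].$$

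These functions are $L$-Lipschitz and constant outside $[-1,2]^m$. They satisfy $F_-\le\Psi\le F_+$, with equality on $G_L$. Hence $\Psi$ is differentiable at each point of $G_L$ where both $F_\pm$ are. Rademacher's theorem, with $L\to\infty$, gives the second claim.

Fix $\kappa\in G_L$. Suppose that on $|u|\le2^{-j}$ the increments $F_\pm(\kappa+u)-F_\pm(\kappa)$ are within $2^{-j}b_\pm$ of $\mu_\pm^\top u$, where $|\mu_\pm|_1\le L$. Since $F_-\le F_+$, we get $|\mu_+-\mu_-|_1\le b_++b_-$, and hence $\beta_j\le2(b_++b_-)$. Also $\beta_j\le2^j$ for $j<0$. It therefore suffices to treat $j\ge0$ and an $L$-Lipschitz function $F$ supported in $[-1,2]^m$.

Let $F_k$ be the convolution of $F$ with a fixed smooth, even, compactly supported probability density at scale $2^{-k}$. Put $H_k=F_k-F_{k-1}$ and, with Lebesgue norms,

$$a_k^p=\|2^kH_k\|_p^p+\|\nabla H_k\|_p^p+\|2^{-k}\nabla^2F_k\|_p^p+\|4^{-k}\nabla^3F_k\|_p^p.$$

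Each of these four functions is bounded by $CL$. Each has Fourier transform bounded at frequency $w$ by $C\min(|2^{-k}w|,|2^{-k}w|^{-1})\,|w|\,|\hat F(w)|$. Since $p\ge2$, Plancherel's theorem gives

$$\sum_ka_k^p\le CL^{p-2}\|\nabla F\|_2^2\le CL^p.$$

With slope $\nabla F_j(\kappa)$, the normalized approximation error of $F$ is at most

$$b_j(\kappa)=C2^{-j}\sup|\nabla^2F_j|+2^{j+1}\sum_{k>j}\sup|H_k|,$$

where the suprema are over points within $2^{-j}$ of $\kappa$. Since $p>m$, Morrey's inequality gives $\sup_Q|H|^p\le Ct^{-m}\int_Q(|H|^p+t^p|\nabla H|^p)$ on a cube $Q$ of side $t$. Apply it to $\nabla^2F_j$ with $t=2^{-j}$ and to $H_k$ with $t=2^{-k}$, and integrate in $\kappa$. This gives

$$\|b_j\|_p\le C\sum_{k\ge j}2^{-(k-j)(1-m/p)}a_k.$$

Young's convolution inequality completes the proof. □

*Proof of Theorem 1.* By C2), the closure of $\mathcal D$ is compact. The maps $\psi$ and $c$ are continuous on it. Passing to subsequences gives the following at any continuity point $\kappa\in(0,1)^m$ of $\Psi$.

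**(T1)** $\mathcal D^*$ is nonempty and compact. If $c(e_k)\to\kappa$ and $r(e_k)\to0$, then $\mathrm{dist}(d_k,\mathcal D^*)\to0$.

If $\mathcal D^*$ is a single point and $B$ contains it, (T1) shows that $\Psi_B=\Psi$ near $\kappa$. This proves the second claim.

For the first, consider the balls with rational radii and centers in a countable dense subset of $\mathcal D$. By Lemma A.1, applied after rescaling, $\Psi$ and all the corresponding $\Psi_B$ are differentiable at almost every $\kappa$. Fix such a $\kappa$, and let one of these balls contain some $d^*\in\mathcal D^*$. Approximating $d^*$ from $\mathcal D\cap B$ gives $\Psi_B(\kappa+t\mathbf 1)\ge\Psi(\kappa)$ for all $t>0$. Since $\Psi_B\le\Psi$, the two functions have the same value at $\kappa$, and hence the same gradient. Every open ball meeting $\mathcal D^*$ contains one of the chosen balls that meets $\mathcal D^*$. Thus $\kappa$ is tame. □

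Covering $\mathcal D^*$ by finitely many small balls gives a uniform form of tameness.

**(T2)** Let $\kappa$ be tame and $\epsilon,M>0$. There is $\gamma>0$ with the following property. Whenever $0<t<\gamma$, $|y|\le M$ and $\mathrm{dist}(\tilde d,\mathcal D^*)<\gamma$, some plan $e=(d,s)$ with $s\ge0$ has $c(e)=\kappa+ty$, $r(e)\le\epsilon t$ and $\|d-\tilde d\|\le\epsilon$.

## Proofs for Section 4

*Proof of Theorem 2.* Under $P_t$, the value and cost are $(\psi_t,c_t)=(\psi,c)+tz+O(t^2)$ uniformly on $\mathcal D$. Here $z(d)=(z^0(d),z^1(d))=P_0[\phi(d,\bar Q_0)\ell]$ is continuous in $d$. Put $x=z^0-\lambda_0^\top z^1$. Uniformly over plans with $c(e)-\kappa=O(t)$,

$$\psi_t(e)=\Psi(\kappa)+\lambda_0^\top(c(e)-\kappa)+tz^0(d)-r(e)+o(t).$$

Given $d^*\in\mathcal D^*$ and $\epsilon>0$, (T2) supplies plans with $d\to d^*$, $r(e)=o(t)$ and $c(e)=\kappa-t(z^1(d^*)+\epsilon\mathbf 1)$. These are feasible under $P_t$ for small $t$. Letting $\epsilon\downarrow0$, the lower limit of the difference quotient is at least $x(d^*)$.

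Conversely, if $c_t(e)=\kappa$, then $\psi_t(e)=\Psi(\kappa)+tx(d)-r(e)+o(t)$. Plans that are optimal under $P_t$ to within $t^2$ therefore have $r(e)=O(t)$. By (T1), the upper limit is at most $\max_{\mathcal D^*}x$. This proves the formula.

Comparing $\ell$ with $-\ell$ shows that the derivative is linear exactly when $P_0[D(d,\lambda_0)\ell]$ is constant on $\mathcal D^*$ for each $\ell$. Every $D(d,\lambda_0)$ lies in the closure of the set of scores, which gives the remaining claims. □

## Proofs for Section 5

The proof of Theorem 4 has three main steps. We bound the remainder by the nonlinearity of $\Psi$ and a gap between penalized suprema. We show that, for one fixed noise path, these gaps telescope after integration over budgets. We then show that a single noise path may be used at all sample sizes.

Fix $L\ge1$, $h\in(0,1]$, $|\mu|_1\le L$ and a bounded map $z=(z^0,z^1):\mathcal D\to\mathbb R^{1+m}$. Put $N=N(z)=1+\|z\|_\infty$, and for a plan $e=(d,s)$ put

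$$x(e)=z^0(d)-\mu^\top z^1(d),\qquad u(e)=\frac{c(e)-\kappa}h+z^1(d).$$

For $\xi\in\{-1,1\}^m$, let $K_\xi$ be the cube with center $3\xi/4$ and half-width $1/8$. Define

$$S^+=\sup_e\Big[x(e)-\frac{r(e)}{2h}-L\,\mathrm{dist}(u(e),[-1,1]^m)\Big],$$

$$S_\xi=\sup_e\Big[x(e)-\frac{r(e)}h-2L\,\mathrm{dist}(u(e),K_\xi)\Big],$$

$$\Delta=\Delta_h(\kappa,\mu,z)=\sum_\xi(S^+-S_\xi).$$

We have $|x|\le2LN$, and there are plans with $c(e)=\kappa$ and arbitrarily small $r(e)$. Hence

$$-4LN\le S_\xi\le S^+\le2LN.\tag{A.1}$$

**Lemma A.2.** *Let $\kappa\in G_L$. Run Step 2 with window $h$ and estimates $(\hat\psi,\hat c)=(\psi,c)+hz$, obtaining $\lambda$, a plan $\hat e$ and a remainder $R$. Then $|\lambda|_1\le4LN$, $|R|\le8LN^2h$, and*

$$|R|/h+|\lambda-\mu|_1\le CN^2(\Delta+\omega+h),\qquad\omega\triangleq\sup_{|u|\le Nh}\frac{|\Psi(\kappa+u)-\Psi(\kappa)-\mu^\top u|}h.$$

*Proof.* The window consists of the plans with $|u(e)|\le1$. These have $|c(e)-\kappa|\le Nh$, so $\hat\psi(e)\le\Psi(\kappa)+2LNh$.

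A plan with $c(e)=\kappa-Nh\mathbf 1$ and $r(e)\le h$ has $\hat c(e)\le\kappa-h\mathbf 1$ and $\hat\psi(e)\ge\Psi(\kappa)-2LNh$. Increasing $s$ moves its estimated cost to any point of the window. Thus

$$\Psi(\kappa)-2LNh+h|\lambda|_1\le J(\lambda)\le J(0)\le\Psi(\kappa)+2LNh.$$

This bounds $|\lambda|_1$ and gives $|R|\le2LNh+h^2+hN(1+4LN)\le8LN^2h$. These two bounds imply the last claim when $\Delta\ge L/16$, so suppose $\Delta<L/16$.

For $e$ in the window and any $\lambda'$,

$$\Big|\frac{\hat\psi(e)-\lambda'^\top(\hat c(e)-\kappa)-\Psi(\kappa)}h-\Big[x(e)-\frac{r(e)}h+(\mu-\lambda')^\top u(e)\Big]\Big|\le\omega.\tag{A.2}$$

Let $\xi$ be a sign vector of $\mu-\lambda$, and let $e$ attain $S_\xi$ to within $\gamma<L/16$. Evaluating the objective of $S^+$ at $e$ gives $L\,\mathrm{dist}(u(e),K_\xi)\le\Delta+\gamma<L/8$. Hence $\xi_ku_k(e)\in[1/2,1]$ for every $k$. Also $x(e)-r(e)/h\ge S^+-\Delta-\gamma$.

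Write $\tilde J=(J-\Psi(\kappa))/h$. Using (A.2) and letting $\gamma\downarrow0$,

$$S^+-\Delta-\omega+\tfrac12|\mu-\lambda|_1\le\tilde J(\lambda)\le\tilde J(\mu)\le S^++\omega.$$

Thus $|\mu-\lambda|_1\le2\Delta+4\omega$. Applying (A.2) to $\hat e$ gives

$$\tilde J(\lambda)-h\le S^+-\frac{r(\hat e)}{2h}+|\mu-\lambda|_1+\omega,$$

so $r(\hat e)/h\le4\Delta+8\omega+2h$. Finally, the definition of $R$ gives $|R|/h\le r(\hat e)/h+\omega+N|\mu-\lambda|_1$. □

**Lemma A.3.** *For every bounded $z$,*

$$\int_{[0,1]^m}\sum_{j\ge0}\sup_{|\mu|_1\le L}\Delta_{h_j}(\kappa,\mu,z)^p\,d\kappa\le CL^pN^{2m+2}.$$

*Proof.* First fix $\mu$. Partition $\mathcal D$ into at most $CN^m$ sets $\mathcal D_y$, indexed by points $|y|\le N$, such that $|z^1(d)-y|\le1/16$ on $\mathcal D_y$. Define

$$U_y(\kappa,t)=\sup\{(5LN+x(e)-r(e)/t)_+:d\in\mathcal D_y,\ |c(e)-\kappa|<t\},$$

where an empty supremum is 0. This function takes values in $[0,7LN]$ and is nondecreasing in $t$.

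Let $K$ be the power of two in $[8N,16N)$. A plan with $|c(e)-\kappa|\ge Kh$ has objective at most $-5LN$ in $S^+$, so by (A.1) it can be ignored. Hence

$$5LN+S^+\le\max_yU_y(\kappa,Kh).$$

Put $\kappa_y=\kappa+h(3\xi/4-y)$. If $d\in\mathcal D_y$ and $|c(e)-\kappa_y|<h/16$, then $u(e)\in K_\xi$. Hence $5LN+S_\xi\ge U_y(\kappa_y,h/16)$ for every $y$. Since the smaller windows lie inside the larger one,

$$S^+-S_\xi\le\sum_y\big[U_y(\kappa,Kh)-U_y(\kappa_y,h/16)\big],$$

and every summand is nonnegative.

Let $\bar U_y(t)=\int_{[0,1]^m}U_y(\kappa,t)\,d\kappa$. The shift from $\kappa$ to $\kappa_y$ changes this integral by at most $CLN^2h$. Because $\bar U_y$ is monotone and bounded, the following sum telescopes:

$$\sum_{j\ge0}[\bar U_y(Kh_j)-\bar U_y(h_j/16)]\le7LN\log_2(16K).$$

Summing over $y$ and $\xi$, we obtain

$$\int_{[0,1]^m}\sum_j\Delta_{h_j}(\kappa,\mu,z)\,d\kappa\le CLN^{m+2}.\tag{A.3}$$

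As a function of $\mu$, $\Delta$ is $2^{m+1}N$-Lipschitz. Let $M\le6\cdot2^mLN$ be its maximum on the ball $|\mu|_1\le L$. Shrink this ball toward a maximizer by the factor $M/(2^{m+3}LN)$. On the resulting set $\Delta\ge M/2$. Thus $M^{m+1}$ is at most $C(LN)^m$ times the average of $\Delta$ over the ball. Averaging (A.3) over $\mu$ completes the proof. □

Let $\mathbb G_n$ be the empirical process. We use the local maximal inequalities of van der Vaart and Wellner (1996, Lemma 3.4.2; 2011, Theorem 2.1). For a uniformly bounded class of $L^2$ radius $\epsilon$, with bracketing or uniform entropy integral $\mathcal J(\epsilon)$, they bound $E\sup|\mathbb G_nf|$ by a constant times $\mathcal J(\epsilon)+\mathcal J(\epsilon)^2/(\epsilon^2\sqrt n)$. For any fixed $\bar Q$ and $\epsilon\le1$, this gives

$$E\sup_{\|d-d'\|\le\epsilon}\big|\mathbb G_n[\phi(d,\bar Q)-\phi(d',\bar Q)]\big|\le C\big(\sqrt\nu\,\epsilon^{1-\zeta/2}+\nu\epsilon^{-\zeta}/\sqrt n\big).\tag{A.4}$$

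Define $Z_j(d)=\mathbb G_{n_j}\phi(d,0)/\sqrt\nu$, so that $(\psi_j,c_j)=(\psi,c)+h_jZ_j$. Put $N_j=N(Z_j)$. By (A.4) with $\epsilon=1$ and the bounded differences inequality, each moment of $N_j$ is bounded uniformly in $j$, $\nu$ and $P_0$.

**Lemma A.4.** *Let $S=(S_1,\dots,S_k)$, where $S_i(z)=\sup_ef_{i,e}(z(d))$, every $f_{i,e}:\mathbb R^{1+m}\to\mathbb R$ is 1-Lipschitz, and $|S_i(0)|\le1$. For a polynomial $F$ and any $J\ge j$,*

$$|EF(S(Z_j))-EF(S(Z_J))|\le C_Fh_j^{\gamma_0},\qquad\gamma_0=(2-\zeta)/48,$$

*where $C_F$ depends only on $F$ and $(m,\delta,\zeta)$.*

*Proof.* It suffices to treat $J=j+1$ and sum a geometric series. Write $h=h_j$, $\epsilon=h^{1/12}$ and $K=\nu h^{-1/3}$.

Let $\pi$ project $\mathcal D$ onto an $\epsilon$-net of size $M$, where $\log M\le C\nu\epsilon^{-\zeta}$. For $Z=Z_j$ or $Z_{j+1}$, (A.4) gives $E\|Z-Z\circ\pi\|_\infty\le Ch^{2\gamma_0}$. By the Cauchy–Schwarz inequality and the moment bounds, replacing $Z$ by $Z\circ\pi$ changes $EF(S(Z))$ by at most $C_Fh^{\gamma_0}$.

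Each $S_i$ is now a maximum of $M$ functions, each 1-Lipschitz in the value of $z$ at one net point. Mollify these functions at scale $1/K$, and replace $\max_lt_l$ by $K^{-1}\log\sum_le^{Kt_l}$. This changes $S_i$ by at most $C(1+\log M)/K\le Ch^{1/6}$. In any direction of supremum norm 1, the smoothed functionals have $l$th derivative at most $CK^{l-1}$ for $l=1,2,3$. Their composition with $F$ therefore has third derivative at most $K^2$ times a fixed polynomial in $N(z)$.

The process $Z_j$ is a sum of $n_j$ independent centered terms of supremum norm at most $Ch/\nu$. So is $Z_{j+1}$, after its observations are grouped in fours. The two kinds of term have the same covariance. Take the processes independent, and exchange their terms one at a time. The first- and second-order Taylor terms cancel in expectation, and the intermediate sums have bounded moments by Jensen's inequality. The total error is at most $C_Fn_jK^2(h/\nu)^3=C_Fh^{1/3}$. □

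**Lemma A.5.** *Suppose C3), and let $\kappa\in G_L$. Put $\rho_j=(E|R_j/h_j|^2)^{1/2}$. With $C$ now also depending on $L$ and $\underline\sigma$,*

$$\mathrm{err}_J(\kappa)\le C\sum_{j\le J}2^{j-J}(\sqrt\nu\,\rho_j+h_j),\qquad E\bar\sigma_n+E\bar\sigma_n^{-2}\le C,\qquad ET_n^2\le C\nu.$$

*Proof.* Let $E_j$ denote expectation given the first $n_j$ observations. Conditionally on these, $\Gamma_j$ has mean $\Psi(\kappa)+R_j$, and by Lemma A.2 it lies within $CN_j$ of that mean. Its standard deviation $\sigma_{0j}$ is at least $\underline\sigma$, by C3) and the inequality $\sum_ad(a|v)^2/g_0(a|w)\ge1$.

The empirical variance has conditional mean squared error at most $CN_j^4/n_j$. This gives the first bound below. The second follows from Chebyshev's inequality and $\sigma_j\ge h_j$:

$$E_j(\sigma_j-\sigma_{0j})^2\le CN_j^4h_j^2,\qquad E_j\sigma_j^{-2}\le CN_j^4.\tag{A.5}$$

Fix $n\in I_J$. Let $k_j$ count the indices in $I_j$ up to $n$, and put $w_j=\sqrt{k_j/n'}$. Then $\sum_jw_j^2=1$, $w_j\le\sqrt6\,2^{j-J}$, $\sqrt{k_j}\le\sqrt{6\nu}/h_j$ and $n'\ge4^J$. Let $U_j$ be the sum of the scores at those $k_j$ indices, standardized conditionally on the first $2n_j$ observations. Then

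$$T_n=\sum_{j\le J}w_jU_j+\sum_{j\le J}w_j\Big[\Big(\frac{\sigma_{0j}}{\sigma_j}-1\Big)U_j+\frac{\sqrt{k_j}R_j}{\sigma_j}\Big].\tag{A.6}$$

By (A.5) and the Cauchy–Schwarz inequality, the $j$th bracket has expected absolute value at most $C(h_j+\sqrt\nu\rho_j)$.

For a standardized sum of $k$ i.i.d. terms, $W_1$ is at most $k^{-1/2}$ times the standardized third absolute moment (Goldstein, 2010). Apply this conditionally to replace $U_J,U_{J-1},\dots,U_0$ in turn by independent standard normals. The total error is at most $C(J+1)/\sqrt{n'}\le C\sum_{j\le J}2^{j-J}h_j$. This proves the first claim.

The second follows from Jensen's inequality and (A.5). The third follows from (A.5), (A.6) and $|R_j|\le8LN_j^2h_j$. □

*Proof of Theorem 4.* Let $\kappa\in G_L$, and put $\bar\beta_j=\sum_{i\ge0}2^{-i}\beta_{j-i}$. Comparing the approximations at adjacent scales gives $|\mu_j-\mu_{j-1}|_1\le\beta_j+2\beta_{j-1}$. Apply Lemma A.2 with $h=h_j$, $\mu=\mu_j$ and $z=Z_j$. Choosing $k$ with $N_j\le2^k<2N_j$, we have

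$$\omega\le2^k(\beta_{j-k}+|\mu_j-\mu_{j-k}|_1)\le16N_j^2\bar\beta_j.$$

Consequently,

$$|R_j|/h_j+|\lambda_j-\mu_j|_1\le CN_j^4\big(\Delta_{h_j}(\kappa,\mu_j,Z_j)+\bar\beta_j+h_j\big).\tag{A.7}$$

The slope $\mu_j$ is not random. The functionals $N$, $S^+/(4L)$ and $S_\xi/(4L)$ meet the conditions of Lemma A.4, and $N^{4p}(\Delta/L)^p$ is a fixed polynomial in them. For every $J\ge j$, it follows that

$$E|R_j/h_j|^p\le C\,E\big[N_J^{4p}\Delta_{h_j}(\kappa,\mu_j,Z_J)^p\big]+C\bar\beta_j^p+CL^ph_j^{\gamma_0}.$$

The same path $Z_J$ now appears for all $j\le J$. Sum over these $j$ and integrate over $G_L$. Apply Lemma A.3 pathwise to the first term, and Lemma A.1 with Young's inequality to the second. Letting $J\to\infty$,

$$\int_{G_L}\sum_{j\ge0}E|R_j/h_j|^p\,d\kappa\le CL^p.$$

Take $L=C/\eta$, so that the complement of $G_L$ has measure at most $\eta/2$. Markov's inequality gives the first bound outside a further set of measure $\eta/2$. Since $p\ge2$, that bound also controls $\sum_j\rho_j^p$. Lemma A.5 and Young's inequality give the other two bounds. □

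*Proof of Theorem 3.* Since $\Psi$ is bounded and differentiable at $\kappa$, we have $\kappa\in G_L$ for some $L$. Also $\bar\beta_j\to0$ and $\mu_j\to\lambda_0$.

Suppose $z_j\to z$ uniformly, with $z$ uniformly continuous, and let $d^*$ maximize $z^0-\lambda_0^\top z^1$ over $\mathcal D^*$. Call the maximum $x^*$, and evaluate $S^+$ and $S_\xi$ at $(h_j,\mu_j,z_j)$. By (A.1), near-maximizers in $S^+$ have $r(e)+|c(e)-\kappa|=O(h_j)$. Thus (T1) gives $\limsup S^+\le x^*$. Applying (T2) with $\tilde d=d^*$ and $y=3\xi/4-z^1(d^*)$ gives $\liminf S_\xi\ge x^*$. Hence $\Delta_{h_j}(\kappa,\mu_j,z_j)\to0$.

By C2), $Z_j$ converges weakly to a process with uniformly continuous paths. The extended continuous mapping theorem shows that $\Delta_{h_j}(\kappa,\mu_j,Z_j)\to0$ in probability. By (A.7) and the moment bounds, $\rho_j\to0$, and $\lambda_j\to\lambda_0$ in probability. Lemma A.5 now gives the first part of the theorem.

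We also have $c(e_j)\to\kappa$ and $r(e_j)\to0$ in probability, so $d_j$ approaches $\mathcal D^*$ by (T1). Under the additional assumptions, Theorem 2 gives $\|\Gamma_j-P_0\Gamma_j-D_0\|\to0$ in probability. Thus $\sigma_j\to\|D_0\|$ and, by (A.5), $\bar\sigma_n\to\|D_0\|$ in probability. Moreover, $U_j$ differs from the corresponding standardized sum of $D_0$ by $o(1)$ in mean square, uniformly in $k_j$. Substituting into (A.6) gives asymptotic linearity. □

*Proof of Theorem 5.* Let $F(x)=\int_0^xb$. When $\kappa-\theta\in[0,1/2]$, the optimal value is $\Psi_\theta=1/8+F(\kappa-\theta)$. The value is 1-Lipschitz in $\kappa$ everywhere, so Lemma A.5 shows that our own procedure satisfies (1). Now fix any root-$n$ procedure and an integer $k\ge2$. Constants may depend on $k$, on $A_0$, and on a compact subinterval of $(0,1/2)$ containing $\theta$.

**Step 1: The procedure is centered at a smooth function of $\theta$.** Fix $b$, $\kappa$ and $n$, and put $H(\theta)=E_\theta[\hat\Psi_n/\hat\sigma_n]/E_\theta[1/\hat\sigma_n]$. The denominator is at least $1/A_0$, so

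$$|E_\theta T_n|\ge\sqrt n\,|H(\theta)-\Psi_\theta|/A_0.\tag{A.8}$$

The likelihood ratio with respect to $\theta_0$ is $\prod_i(1+(\theta-\theta_0)\ell(O_i))$, with $\ell$ bounded and centered. Its $k$th derivative at $\theta_0$ has second moment $k!^2\binom nk(E\ell^2)^k\le Cn^k$. For any statistic $S$, the $k$th derivative of $E_\theta S$ at $\theta_0$ is therefore at most $Cn^{k/2}(E_{\theta_0}S^2)^{1/2}$ in absolute value. The same holds at lower orders. Apply this to $1/\hat\sigma_n$ and to $\sqrt n(\hat\Psi_n-\Psi_{\theta_0})/\hat\sigma_n$. By (1) and the quotient rule,

$$|H^{(k)}(\theta_0)|\le Cn^{(k-1)/2}.\tag{A.9}$$

**Step 2: A small kink forces an error.** Let $\Lambda(x)=\min(x,1-x)$ on $[0,1]$. There is $c_k>0$ such that every polynomial of degree less than $k$ differs from $\Lambda$ by at least $c_k$ on a set of measure at least $1/4$. Otherwise, the Remez inequality and compactness would yield a polynomial equal to $\Lambda$ on a set of measure at least $3/4$. This is impossible, because such a set meets both halves of $[0,1]$ in infinitely many points.

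Suppose that, on an interval $I=[x_0,x_0+l]$, $F$ is within $c_k\rho l/4$ of an affine function plus $\rho l\Lambda((x-x_0)/l)$. Let $n$ be the largest integer with $\sqrt n\,l\le c'\rho^{1/(k-1)}$, where $c'$ is a small constant and $l$ is small enough that $n>2\nu$. By (A.9), $H$ is within $c_k\rho l/4$ of a polynomial of degree less than $k$ on $\kappa-I$. Hence $|H(\theta)-\Psi_\theta|\ge c_k\rho l/2$ on at least a quarter of $\kappa-I$. On that set, (A.8) gives

$$W_1(T_n)\ge|E_\theta T_n|\ge c''\rho^{k/(k-1)}.\tag{A.10}$$

**Step 3: Proof of i).** Take $k=2$, and start from $\theta=\kappa/2$ and $b=1/2$. On a very short interval $I$ centered at $\kappa-\theta$, redefine $b$ to be $3/4$ on the left half and $1/4$ on the right. By Step 2 with $\rho=1/4$, we can move $\theta$ within $\kappa-I$ so that $|ET_n|\ge c''/16$ at a sample size $n\asymp l^{-2}$. The law moves by $O(l)$ in total variation.

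For each fixed $n$, (1) makes $ET_n$ continuous in total variation on $\mathcal M_0$. Repeat the construction with lengths decreasing sufficiently fast. The laws converge to a law in $\mathcal M_0$ under which $|ET_n|\ge c''/32$ infinitely often. Since $T_n$ is uniformly integrable by (1), it cannot converge to $N(0,1)$.

**Step 4: Proof of ii).** Choose $k$ with $qk/(k-1)<2$. Let $J$ be large, put $\rho=1/(16\sqrt J)$, and let $K$ be a sufficiently large power of two. For $j=1,\dots,J$, divide $[0,1/2]$ into cells of length $l_j=K^{-j}$.

Starting from $b=1/2$, proceed through the levels in order. Call a level-$j$ cell active if $|b-1/2|$ has not yet exceeded $1/8$ on it. On each active cell, add $\rho$ on the left half and subtract $\rho$ on the right. The final $b$ lies in $[1/4,3/4]$. The increments form a stopped random walk, so by Kolmogorov's inequality at least $3/4$ of each level-1 cell remains active at every level.

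Levels after $j$ change $F$ by at most $\rho l_j/K$. Step 2 therefore applies to each active cell. For large $K$, the sample sizes attached to different levels lie in different blocks.

Draw $(\kappa,\theta)$ uniformly from $[3/8,1/2]\times[1/8,1/4]$. For each $\kappa$ and each level, complete active cells cover at least half the range of $\kappa-\theta$. Thus (A.10) holds at each level with probability at least $1/8$. With probability at least $1/16$, it holds at $J/16$ or more levels. By Fubini's theorem, there is one $\theta$ for which

$$\sum_j\mathrm{err}_j(\kappa)^q\ge c\,J^{1-qk/(2(k-1))}$$

on a set of budgets of measure at least $1/128$. The right side tends to infinity with $J$. □

## Proofs for Section 6

*Proof of Theorem 6.* Put $\sigma^2=\kappa(1-\kappa)$. When $\lambda_0>0$, every rule in $\mathcal D^*$ has cost $\kappa$, since otherwise $\Psi$ would be constant just to the left of $\kappa$. These rules are deterministic, being limits of deterministic rules.

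**Part i).** For $n=1$, output the rule $0$. Otherwise, let the pilot $\tilde d$ be $d_j$ for the largest $j$ with $n_j\le\sqrt n$, or $0$ if there is none. From the last $k=n-\lfloor\sqrt n\rfloor$ observations compute:

- the inverse-weighted value estimate $\psi'(d)$, and the average $c'(d)$ of $d(V)$;
- the empirical $L^2$ distance $\hat\rho(d)$ from $d$ to $\tilde d$;
- the exact binomial upper confidence bound $U$ for $c(\tilde d)$, at level $1-\alpha+\epsilon$.

Put $\mathrm{pen}(d)=Kk^{-1/2}(\hat\rho(d)+k^{-1/4})^{1/4}$. We claim that, for a constant $K=K(\nu,\delta,\epsilon)$, with probability at least $1-\epsilon$,

$$\big|(\psi'-\psi,\,c'-c)(d)-(\psi'-\psi,\,c'-c)(\tilde d)\big|\le\mathrm{pen}(d)\quad\text{for all }d\in\mathcal D.\tag{A.11}$$

With $\zeta=1$, the bound (A.4) at radius $\rho\ge k^{-1/4}$ is at most $C\nu\rho^{1/2}$. Summing over dyadic radii and using Markov's inequality proves the claim with $\|d-\tilde d\|$ in place of $\hat\rho(d)$. The same maximal inequality gives $E\sup_d|\hat\rho(d)^2-\|d-\tilde d\|^2|\le C\nu k^{-1/2}$, which permits the replacement after enlarging $K$.

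Let $\hat d_n$ maximize $\psi'(d)-\mathrm{pen}(d)$ subject to

$$U+c'(d)-c'(\tilde d)+\mathrm{pen}(d)\le\kappa,$$

with $\hat d_n=0$ if no rule qualifies. If (A.11) holds and $c(\tilde d)\le U$, then $c(\hat d_n)\le\kappa$. So $\hat d_n$ is $\alpha$-feasible.

Now let $\kappa$ be tame, with $\lambda_0>0$. By Lemma A.2 and (T1), $\tilde d$ approaches $\mathcal D^*$ in probability. The variable $M_n=\sqrt k(U-c(\tilde d))$ therefore converges in distribution to $\sigma(z_{1-\alpha+\epsilon}+\mathcal N)$. Fix $\gamma>0$. By (T2), with probability tending to one there are rules $d^\circ$ with $\|d^\circ-\tilde d\|=o_P(1)$ and

$$c(d^\circ)\le\kappa-\frac{M_n+\gamma}{\sqrt k},\qquad\psi(d^\circ)\ge\Psi(\kappa)-\frac{\lambda_0(M_n+\gamma)+o_P(1)}{\sqrt k}.$$

These have $\mathrm{pen}(d^\circ)=o_P(k^{-1/2})$. On (A.11), apart from an event of vanishing probability, $d^\circ$ qualifies and $\psi(\hat d_n)\ge\psi(d^\circ)-2\,\mathrm{pen}(d^\circ)$. Letting $\gamma\downarrow0$ proves i).

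**Part ii).** Write $\mathcal D^*=\{d^*\}$, and let $\mathcal A_n=\{d\in\mathcal D:\psi(d)\ge\Psi(\kappa)-t/\sqrt n\}$. Since $\psi(d)\le\Psi(c(d))$, we have $c(d)\ge\kappa-(t/\lambda_0+o(1))/\sqrt n$ uniformly on $\mathcal A_n$. By (T1), the members of $\mathcal A_n$ with $c(d)\le\kappa+n^{-1/4}$ converge uniformly to $d^*$.

Fix $b>t/\lambda_0$, and tilt the law of $W$ by the factor $1+b(d^*(V)-\kappa)/(\sigma^2\sqrt n)$. This changes every cost by $O(n^{-1/2})$. For rules converging to $d^*$, it raises the cost by $(b+o(1))/\sqrt n$. For large $n$, every member of $\mathcal A_n$ is thus infeasible under the tilted law. Under that law, the event $\hat d_n\in\mathcal A_n$ has probability at most $\alpha$.

Under $P_0$, the log likelihood ratio converges in distribution to $N(-b^2/(2\sigma^2),\,b^2/\sigma^2)$. The Neyman–Pearson lemma gives

$$\limsup_nPr_0(\hat d_n\in\mathcal A_n)\le Pr(\mathcal N\le b/\sigma-z_{1-\alpha}).$$

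As $b\downarrow t/\lambda_0$, the right side tends to $Pr(\Pi_\alpha\le t)$. □
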